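# Exact Bounds on the Structural Intervention Distance for Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural intervention distance (SID) counts the causal effects that an estimated graph gets wrong. We ask how the individual wrong edges combine to produce this count. If the estimate has no false adjacency, they can neither cancel nor cooperate: each wrong edge spoils a fixed set of effects, and the SID is the size of the union. We then consider the smallest and largest SID in an estimated Markov equivalence class, which so far have been obtained by enumeration. Both are computable in polynomial time if there is no false adjacency, however many edges are missing or misoriented. In general they are computable in time $2^f p^{O(1)}$, where $p$ is the number of nodes and $f$ is at most twice the number of false adjacencies. Both bounds are NP-hard, and the exponential dependence on $f$ is necessary under the exponential time hypothesis. On the true class the SID is a metric. The worst-case error of any member is computable in polynomial time without knowing the true graph, although the diameter of the class is NP-hard.

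## 1. Introduction

An estimate $\mathcal H$ of a causal directed acyclic graph (DAG) $\mathcal G$ can omit an edge, reverse an edge, or join two nodes that are not adjacent in $\mathcal G$. We call the last mistake a *false adjacency*. The SID of Peters and Bühlmann (2015) measures the joint damage that these mistakes do to predicted interventions. Can one mistake repair the damage of another? Can two mistakes spoil an effect that neither spoils alone? We show that both phenomena require a false adjacency. This leads to an exact algorithm for the best and the worst DAG in an estimated equivalence class.

All graphs have node set $V$ with $|V|=p$. Unless stated otherwise, parents $\mathrm{PA}_i$, children, ancestors $\mathrm{AN}(\cdot)$ and descendants $\mathrm{DE}(\cdot)$ refer to $\mathcal G$. Every node is its own ancestor and descendant. Appendix A contains further terminology.

Sections 1.1 and 1.2 recall the SID and its bounds. Section 2 describes how wrong edges combine, Section 3 determines the complexity of the bounds, and Section 4 gives the algorithm. Longer proofs are in the appendices.

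### 1.1 Structural Intervention Distance

A pair $(i,j)$ is *wrong* if adjusting for the parents of $i$ in $\mathcal G$ and in $\mathcal H$ gives different distributions of $X_j$ under $\mathrm{do}(X_i)$, for some positive density that is Markov with respect to $\mathcal G$. (If $j$ is a parent of $i$, the prediction is the marginal of $X_j$.) The SID is the number of wrong pairs.

**Definition 1 (Error set).** For $Z\subseteq V\setminus\{i\}$, the set $\mathrm{Err}(i,Z)$ consists of $Z\cap \mathrm{DE}(i)$ and all $j\notin Z\cup\{i\}$ for which one of the following holds:

1. some node $w\ne i$ on a directed path from $i$ to $j$ lies in $\mathrm{AN}(Z)$;
2. some non-directed path from $i$ to $j$ is not blocked by $Z$.

Using the adjustment criterion of Shpitser et al. (2010), Peters and Bühlmann (2015) show that $(i,j)$ is wrong if and only if $j\in\mathrm{Err}(i,\mathrm{PA}^{\mathcal H}_i)$. Hence
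$$\mathrm{SID}(\mathcal G,\mathcal H)=\sum_i |\mathrm{Err}(i,\mathrm{PA}_i^{\mathcal H})|. \tag{1}$$
They also show that the SID vanishes exactly when $\mathcal G$ is a subgraph of $\mathcal H$. It is not symmetric, and even its symmetrization violates the triangle inequality (Taeb et al., 2025).

### 1.2 Bounds for Equivalence Classes

Many methods return a completed partially directed acyclic graph (CPDAG) $\mathcal C$, which represents a Markov equivalence class. Peters and Bühlmann (2015) evaluate it by
$$\mathrm{SID}_{\rm lower}(\mathcal G,\mathcal C)=\min_{\mathcal H\in\mathcal C}\mathrm{SID}(\mathcal G,\mathcal H),\qquad 
\mathrm{SID}_{\rm upper}(\mathcal G,\mathcal C)=\max_{\mathcal H\in\mathcal C}\mathrm{SID}(\mathcal G,\mathcal H).$$
They enumerate the orientations of each chain component, of which there can be $p!$. For components with more than eight nodes they use a relaxation that treats each node separately.

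Henckel et al. (2024) evaluate each term of (1) in linear time. They note the exponential cost for equivalence classes and propose different distances for CPDAGs, which need not lie between the extreme values over the members (Wahl and Runge, 2025). We know of no earlier complexity result for the two bounds.

## 2. How Wrong Edges Combine

### 2.1 Motivation and Definition

**Example 1.** Let $\mathcal G$ consist of $X_1\to X_2\to X_3$ and $Y_k\to X_3$ for $k=1,\dots,n$. Let $\mathcal H$ omit $X_2\to X_3$ and add $X_3\to X_1$. Adjusting for $X_3$ connects $X_1$ to every $Y_k$, and the SID is $n+4$. If we also reverse the correct edge $X_1\to X_2$, these paths are blocked and the SID falls to $5$. Mistakes can therefore cancel.

They can also cooperate. In $X_1\leftarrow X_2\to X_3\leftarrow X_4$, the pair $(X_1,X_4)$ stays correct if we omit $X_2\to X_1$ or if we add $X_3\to X_1$. It becomes wrong if we do both.

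Both cases involve a false adjacency. To describe what happens without one, we record the damage done by a single mistake.

**Definition 2 (Shadow).** For $k$ adjacent to $i$ in $\mathcal G$, let $\mathrm{Sh}(i,k)=\mathrm{Err}(i,\mathrm{PA}_i\,\triangle\,\{k\})$, where $\triangle$ is the symmetric difference.

### 2.2 An Equivalent Formulation

Walks are easier to reroute than paths. A *biasing walk for $(i,Z)$* is a walk such that

- it starts at $i$, never returns to $i$, and traverses at least one edge backwards;
- its colliders lie in $\mathrm{AN}(Z\cup\{i\})$;
- its non-colliders and its last node lie outside $Z$.

Put $\Phi(i,Z)=\mathrm{DE}\big((\mathrm{AN}(Z)\cap\mathrm{DE}(i))\setminus\{i\}\big)$. The following is a variant of the walk-based criterion of Henckel et al. (2024).

**Lemma 3.** $\mathrm{Err}(i,Z)$ is the union of $\Phi(i,Z)$ and the set of last nodes of biasing walks for $(i,Z)$. Each such last node is also reached by a biasing walk whose colliders all lie in $\mathrm{AN}(Z)$.

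### 2.3 Properties

Our main tool compares two adjustment sets.

**Lemma 4 (Comparison).** Let $Z,Z'\subseteq V\setminus\{i\}$ and $N=Z'\setminus Z$. Suppose that

- (a) $Z\subseteq\mathrm{AN}(Z'\cup\{i\})$;
- (b) $N\subseteq \mathrm{DE}(i)$;
- (c) there is a node $h\notin Z'$, equal or adjacent to $i$, such that every node of $Z'\cap\mathrm{DE}(N)$ is a child of $h$.

Then $\mathrm{Err}(i,Z)\subseteq\mathrm{Err}(i,Z')$.

We call $h$ a *hub*. If $N$ is empty, $i$ is always a hub. That case contains the known fact that adding ancestors of $i$ preserves validity of an adjustment set (see van der Zander et al., 2019).

**Proposition 5 (Union of shadows).** If every node of $Z$ is adjacent to $i$ in $\mathcal G$, then
$$\mathrm{Err}(i,Z)=\bigcup_{k\in Z\triangle \mathrm{PA}_i}\mathrm{Sh}(i,k).$$
In particular, if $\mathcal H$ has no false adjacency, then
$$\mathrm{SID}(\mathcal G,\mathcal H)=\sum_i\Big|\bigcup_{k\in \mathrm{PA}_i^{\mathcal H}\triangle \mathrm{PA}_i}\mathrm{Sh}(i,k)\Big|.$$

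The proofs are in Appendix B. For subsets of the parents, the statement is close to known uniqueness results for minimal sufficient covariate sets (de Luna et al., 2011; Pearl and Paz, 2014). Here $Z$ may also contain children of $i$, as it does when edges are reversed.

Without false adjacencies, the SID is thus a coverage function of the mistakes in the parent sets. It is monotone and submodular, and every wrong effect can be attributed to a single edge.

## 3. The Best and the Worst Member of a Class

### 3.1 Few False Adjacencies

**Definition 6.** A node $i$ is *clean* for $(\mathcal G,\mathcal C)$ if

1. every undirected neighbour of $i$ in $\mathcal C$ is adjacent to $i$ in $\mathcal G$, and
2. every parent of $i$ in $\mathcal C$ that is a descendant of $i$ in $\mathcal G$ is a child of $i$ in $\mathcal G$.

Other nodes are *suspect*. Let $f$ be the largest number of suspect nodes in a clique of the undirected part of $\mathcal C$.

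Every suspect node is incident to a false adjacency. So $f$ is at most twice the number of false adjacencies, and also at most the size of the largest undirected clique.

**Proposition 7 (Exact bounds).** Let $\mathcal G$ have $m$ edges. Both $\mathrm{SID}_{\rm lower}(\mathcal G,\mathcal C)$ and $\mathrm{SID}_{\rm upper}(\mathcal G,\mathcal C)$, together with members attaining them, can be computed in time
$$O\big((f+1)\,2^f\,p^3(p+m)\big).$$
In particular, the time is polynomial whenever the skeleton of $\mathcal C$ is contained in that of $\mathcal G$.

The difficulty is to order large cliques. Let $K$ and $P$ be disjoint sets of nodes. For an ordering $\pi$ of $K$, let $Z_i^\pi$ consist of $P$ and the nodes preceding $i$, and put
$$\mathrm{cost}_P(\pi)=\sum_{i\in K}|\mathrm{Err}(i,Z^\pi_i)|.$$

**Lemma 8 (Sorting).** Suppose that each of $q_1,\dots,q_r\in K$ is adjacent in $\mathcal G$ to all other nodes of $K$, and that all its proper descendants in $P$ are its children. Number these nodes in the order of $\mathcal G$. Then $\mathrm{cost}_P$ has a minimizer in which they appear as $q_1,\dots,q_r$, and a maximizer in which they appear as $q_r,\dots,q_1$.

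Nothing is assumed about the other nodes of $K$, whose mistakes may cancel as in Example 1. The proof is in Appendix C. Section 4 derives Proposition 7 from the lemma.

### 3.2 Many False Adjacencies

The exponential time hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

**Proposition 9 (Hardness).** Computing either bound is NP-hard, even if the skeleton of $\mathcal C$ contains that of $\mathcal G$ and the undirected edges of $\mathcal C$ form one clique. Under the exponential time hypothesis, neither bound can be computed in time $2^{o(f)}p^{O(1)}$.

The proof is in Appendix D. Adding edges to the true DAG costs nothing in SID. For computing the bounds, however, extra edges are the only source of hardness.

### 3.3 The True Class

Suppose that $\mathcal C$ is correct and we report one member $\mathcal H$. The largest number of its predictions that can be wrong simultaneously is
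$$\mathrm{risk}(\mathcal H)=\max_{\mathcal G\in\mathcal C}\mathrm{SID}(\mathcal G,\mathcal H).$$

**Proposition 10.** Let $\mathcal C$ be a CPDAG.

1. The SID is a metric on the members of $\mathcal C$.
2. For each $\mathcal H\in\mathcal C$, $\mathrm{risk}(\mathcal H)$ is computable in polynomial time. It is at least half the diameter $\max_{\mathcal G,\mathcal G'\in\mathcal C}\mathrm{SID}(\mathcal G,\mathcal G')$.
3. Computing the diameter from $\mathcal C$ is NP-hard.

The proof is in Appendix E. The risk can be far smaller than the number of non-identifiable effects.

**Example 2.** Let $\mathcal C$ be an undirected star with $p\geq4$ nodes. None of the $p(p-1)$ effects is identifiable. A member is determined by its source. Two leaf sources are at distance $2p$: each of the two leaves contributes $p-1$ wrong pairs and the centre contributes two. A leaf source and the central source are at distance $p$. Hence every member has risk at most $2p$, whereas the node-wise relaxation gives $p(p-1)$.

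In particular, $p(p-1)-\mathrm{SID}_{\rm upper}$ can exceed the number of identifiable and correctly inferred effects. The equality stated in Section 2.4.1 of the arXiv version of Peters and Bühlmann (2015) holds only as an inequality.

## 4. Implementation

We combine Lemma 8 with a recursion over maximal cliques. The recursion is a version of the clique-picking method that Wienöbst et al. (2023) use to count Markov equivalent DAGs.

Let $U$ be a chain component of $\mathcal C$, and let $P_U$ be the common set of directed parents of its nodes. A *block* is either $U$ or a connected component of $U\setminus M$ for a maximal clique $M$ of $U$. The set $\partial D$ of neighbours of a block $D$ in $U\setminus D$ is a clique.

An ordering of $D$ assigns to each $i\in D$, as parents in $U$, its neighbours that lie in $\partial D$ or precede it. The ordering is *admissible* if all these parent sets are cliques. For $D=U$, admissible orderings give exactly the orientations that occur in the class.

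**Lemma 11.** The parent assignments of admissible orderings of $D$ are exactly those obtained as follows. Choose a maximal clique $M$ with $\partial D\subsetneq M\subseteq D\cup\partial D$. List $M\setminus\partial D$ first, in any order. Then order each component of $D\setminus M$ admissibly; these components are blocks. Moreover, $\mathcal C$ has at most $2p$ blocks.

The proof is in Appendix F.

*Proof of Proposition 7.* Write $\mathrm{opt}$ for $\min$ or $\max$. Let $T(D)$ be the optimal contribution of the nodes of $D$ to (1) over admissible orderings. Lemma 11 gives
$$T(D)=\operatorname*{opt}_{M}\Big[\operatorname*{opt}_{\pi\text{ ordering }M\setminus\partial D}\mathrm{cost}_{P_U\cup\partial D}(\pi)+\sum_{D'\text{ component of }D\setminus M}T(D')\Big].$$
The required bound is $\sum_U T(U)$. A chordal graph has at most as many maximal cliques as nodes, so there are $O(p^2)$ pairs $(D,M)$.

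The clean nodes of $K=M\setminus\partial D$ satisfy the assumptions of Lemma 8 with $P=P_U\cup\partial D$. We may therefore fix their relative order. A prefix of $\pi$ is then specified, as a set, by its number of clean nodes and its subset of suspect nodes. There are $O(2^fp)$ such sets, each with at most $f+1$ extensions. Appending $i$ to a prefix $S$ costs $|\mathrm{Err}(i,P\cup S)|$. The inner optimum is thus an optimal path in an acyclic state graph, as in Held and Karp (1962).

By Lemma 3, each cost takes time $O(p+m)$. We compute $\Phi$ and search over triples consisting of a node, the direction of the last edge, and whether a backward edge has been used. Multiplying the counts gives the stated time, and backtracking yields optimal members. ∎

## 5. Conclusions

Wrong edges interact in the SID only in the presence of false adjacencies. Without them, the wrong effects form a union of shadows, and the best and worst members of an estimated class can be found in polynomial time. With them, the cost is exponential only in the number of suspect nodes per clique, and such a cost cannot be avoided under the exponential time hypothesis. For a correct class, the same algorithm gives a sharp guarantee for any reported member. We have not determined how well the two bounds can be approximated when $f$ is large.

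## Appendix A. Terminology

A *walk* is a sequence of consecutively adjacent nodes, and a *path* is a walk without repeated nodes. An inner occurrence of a node is a *collider* if both neighbouring edges of the walk point into it, and a *non-collider* otherwise. A path is *blocked* by $Z$ if it has a non-collider in $Z$ or a collider outside $\mathrm{AN}(Z)$.

A *v-structure* is an induced subgraph $a\to b\leftarrow c$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures. The *chain components* of a CPDAG are the connected components of its undirected part. They are chordal, and the nodes of one component have the same directed parents. The members of the class arise by orienting each component independently, without cycles or v-structures (Andersson et al., 1997).

## Appendix B. Proof of Lemmas 3 and 4 and Proposition 5

**Lemma 3.** Suppose that a biasing walk has a collider outside $\mathrm{AN}(Z)$, and let $c$ be the last one. There is a directed path from $c$ to $i$, and it avoids $Z$. Replace the walk up to $c$ by the reverse of this path. This proves the second statement.

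For $j\in Z$, membership in $\Phi(i,Z)$ means $j\in\mathrm{DE}(i)$. For $j\notin Z$, it is condition 1 of Definition 1. A path as in condition 2 is a biasing walk. It remains to show that the last node $j$ of a biasing walk, with colliders in $\mathrm{AN}(Z)$, lies in $\mathrm{Err}(i,Z)$.

Stop the walk at its first visit to $j$. Repeatedly delete the part between two occurrences of a node $v$.

- If the merged occurrence is a non-collider, so was one of the original two. Hence $v\notin Z$.
- If it is a collider, then either the first occurrence was a collider, or the walk left $v$ forwards and met a collider in $\mathrm{DE}(v)$ before returning. Hence $v\in\mathrm{AN}(Z)$.

We obtain an unblocked path to $j$ with the same first edge. If it is non-directed, condition 2 holds. Otherwise it starts with some edge $i\to w$. The first collider of the original walk is then a descendant of $w$, so $w\in\mathrm{AN}(Z)$ and condition 1 holds. ∎

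**Lemma 4.** A proper descendant of $i$ is not an ancestor of $i$, so (a) gives $\Phi(i,Z)\subseteq\Phi(i,Z')$. By (b), also $\mathrm{DE}(N)\subseteq\Phi(i,Z')$.

Consider a biasing walk for $(i,Z)$ that ends at $j\notin\Phi(i,Z')$. Then $j\notin Z'$, and by (a) its colliders lie in $\mathrm{AN}(Z'\cup\{i\})$. If no non-collider lies in $Z'$, we are done. Otherwise let $v$ be the last one that does; thus $v\in N$.

Follow the walk from $v$ for as long as it moves forwards. Since $j\notin\mathrm{DE}(N)$, this stops at a node $c$, possibly $v$, such that the next edge points into $c$. The node $c$ is $v$ or a collider, and it is a proper descendant of $i$. Hence $c\in\mathrm{AN}(Z')$. Take a directed path from $c$ to $Z'$ and let $z$ be its first node in $Z'$, possibly $c$. By (c), $h\to z$.

Now go from $i$ to $h$ (no step if $h=i$), then to $z$, then back along the directed path to $c$, and then along the rest of the original walk. Here $z$ is a collider in $Z'$. The other new inner nodes are non-colliders outside $Z'\cup\{i\}$. This is a biasing walk for $(i,Z')$. ∎

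**Proposition 5.** For $k\in Z\triangle\mathrm{PA}_i$, apply Lemma 4 to the sets $\mathrm{PA}_i\triangle\{k\}$ and $Z$, with hub $i$. This gives $\mathrm{Sh}(i,k)\subseteq\mathrm{Err}(i,Z)$.

Conversely, let $j\in\mathrm{Err}(i,Z)$. If $j\in\Phi(i,Z)$, then $j\in\Phi(i,\{k\})$ for some child $k\in Z$, so $j\in\mathrm{Sh}(i,k)$. If $j\in\mathrm{PA}_i\setminus Z$, then $j\in\mathrm{Sh}(i,j)$. In the remaining case, $j\notin Z\cup\mathrm{PA}_i$ is the last node of a biasing walk for $(i,Z)$.

Call an inner occurrence *special* if it is a non-collider in $\mathrm{PA}_i$ or a collider outside $\mathrm{AN}(i)$. One exists: the second node if the walk starts backwards, and the first collider otherwise. Let $v$ be the last special occurrence. After $v$, all colliders lie in $\mathrm{AN}(i)$ and all non-colliders lie outside $Z\cup\mathrm{PA}_i$.

*Case 1: $v$ is a non-collider.* Then $v\in\mathrm{PA}_i\setminus Z$. The edge $i\leftarrow v$, followed by the rest of the walk, shows that $j\in\mathrm{Sh}(i,v)$.

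*Case 2: $v$ is a collider.* Then $v$ is an ancestor of some child $k\in Z$ of $i$. A directed path from $v$ to $k$ avoids $\mathrm{AN}(i)$. The walk $i\to k\leftarrow\cdots\leftarrow v$, followed by the rest of the original walk, shows that $j\in\mathrm{Sh}(i,k)$. ∎

## Appendix C. Proof of Lemma 8

All proper descendants of $q_t$ in $K\cup P$ are children of $q_t$. Given $\pi$, we construct a sorted ordering $\pi'$ that is at least as good. Write $Z_i=Z_i^\pi$ and $Z_i'=Z_i^{\pi'}$.

**Minimum.** Let $t(i)$ be the least $t$ such that $q_t\in\mathrm{DE}(i)$ and $q_t$ does not precede $i$ in $\pi$. Put $t(i)=r+1$ if there is none. Let $\pi'$ sort $K$ by increasing $t(i)$, breaking ties by $\pi$. Since $t(q_s)=s$, the $q_s$ appear in the required order.

Suppose that $k$ precedes $l$ in $\pi$ but follows it in $\pi'$. Then $t(l)<t(k)$, and $q_{t(l)}$ comes after $k$ in $\pi$. By minimality of $t(k)$, the node $q_{t(l)}$ is not a descendant of $k$. Hence $q_{t(l)}\to k$, and so $k\in\mathrm{DE}(l)$.

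It follows that $Z_i'\setminus Z_i\subseteq\mathrm{AN}(i)$. Moreover, if $Z_i\setminus Z_i'$ is nonempty, it consists of descendants of $i$ that are children of $q_{t(i)}\notin Z_i$. Lemma 4, with hub $q_{t(i)}$ in that case and hub $i$ otherwise, gives $\mathrm{Err}(i,Z_i')\subseteq\mathrm{Err}(i,Z_i)$ for every $i$.

**Maximum.** We may assume $r\ge2$. Give $q_t$ the level $2t-1$. Give any other node of $K$ the level $2t$, where $t$ is the number of its parents among $q_1,\dots,q_r$. A node of lower level is an ancestor of every node of higher level, because some $q_t$ has a level weakly between the two.

Put $q=q_1$, and let $L$ and $R$ be its parents and children in $K$. Then $R\neq\emptyset$. Let $b$ be the last node of $R\cup\{q\}$ in $\pi$, and let $X$ be the set of nodes of $L$ that precede $b$. The ordering $\pi'$ lists
$$R\text{ by decreasing level},\quad X,\quad q,\quad L\setminus X,$$
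with all remaining choices made as in $\pi$. The $q_t$ appear in reverse order.

We first show that $\mathrm{Err}(i,Z_i)\subseteq\mathrm{Err}(i,Z_i')$ for $i\ne q$.

- If $i\in R$, then $Z_i\setminus Z_i'$ contains only nodes of lower level and $Z_i'\setminus Z_i$ only nodes of higher level. Lemma 4 applies with hub $q$.
- If $i\in X$, then $Z_i\subseteq Z_i'\cup\{q\}\subseteq\mathrm{AN}(Z_i')$ and $Z_i'\setminus Z_i\subseteq R$. Lemma 4 again applies with hub $q$.
- If $i\in L\setminus X$, then $Z_i=Z_i'$.

If $b=q$, also $Z_q=Z_q'$ and we are done. Otherwise we show that each error lost at $q$ is gained at $b$. Put $W=Z_q'=P\cup R\cup X$, and let
$$j\in\mathrm{Err}(q,Z_q)\setminus\mathrm{Err}(q,W).$$
Since $\mathrm{DE}(b)\subseteq\Phi(q,W)$, we have $j\notin\mathrm{DE}(b)$.

*Claim 1: $j\in\mathrm{Err}(b,Z_b')$.* Lemma 4 with hub $q$ gives $j\in\mathrm{Err}(q,P\cup R)$. As $\Phi(q,P\cup R)\subseteq\Phi(q,W)$, some biasing walk for $(q,P\cup R)$ ends at $j$. The node $b$ is last in its level, so
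$$Z_b'\subseteq P\cup R,\qquad P\cup R\cup\{q\}\subseteq\mathrm{AN}(Z_b'\cup\{b\}).$$
If the walk visits $b$, it does so as a collider, and we keep the part from the last visit on. Otherwise we prepend $b\leftarrow q$. Either way we obtain a biasing walk for $(b,Z_b')$.

*Claim 2: $j\notin\mathrm{Err}(b,Z_b)$.* Note that $Z_b=(W\setminus\{b\})\cup\{q\}$. If the claim fails, Lemma 3 gives a biasing walk for $(b,Z_b)$ that ends at $j$ and has its colliders in $\mathrm{AN}(Z_b)$.

If this walk visits $q$, it does so as a collider, and the part from the last visit on is biasing for $(q,W\setminus\{b\})$. Otherwise prepend $q\to b$. The result is biasing for $(q,W)$ if $b$ becomes a collider, and for $(q,W\setminus\{b\})$ if not. Lemma 4 with hub $q$ gives $\mathrm{Err}(q,W\setminus\{b\})\subseteq\mathrm{Err}(q,W)$. So in every case $j\in\mathrm{Err}(q,W)$, a contradiction.

Hence $\mathrm{cost}_P(\pi')\ge\mathrm{cost}_P(\pi)$. ∎

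## Appendix D. Proof of Proposition 9

Let $\mathcal E$ be a multiset of nonempty subsets of a set $K$. The nodes are $K$, two nodes $u,w$, and a node $y_e$ for each $e\in\mathcal E$.

- The DAG $\mathcal G$ has edges $u\to x$ for $x\in K$ and $x\to y_e$ for $x\in e$.
- In $\mathcal C$, the set $K$ is an undirected clique, $u$ has parents $K\cup\{w\}$, and $y_e$ has parents $e\cup\{w\}$.

Every directed edge of $\mathcal C$ lies in a v-structure. So $\mathcal C$ is a CPDAG whose members $\mathcal H_\pi$ correspond to the orderings $\pi$ of $K$. Its skeleton contains that of $\mathcal G$.

The terms of (1) for nodes outside $K$ do not depend on $\pi$. Let $S_t$ be the set of the first $t$ nodes of $\pi$, and let $x$ be the $t$-th node. Then $\mathrm{Err}(x,S_{t-1})$ consists of $u$, the nodes of $K\setminus S_t$, and the $y_e$ with $e\not\subseteq S_t$. Indeed, any $x'\in e\setminus S_t$ gives the unblocked path $x\leftarrow u\to x'\to y_e$. If $e\subseteq S_t$, every non-directed path to $y_e$ is blocked at its last inner node. Finally, $\Phi(x,S_{t-1})$ is empty. Therefore
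$$\mathrm{SID}(\mathcal G,\mathcal H_\pi)=\text{const}-\sum_t\sum_{e\in\mathcal E}\mathbf 1[e\subseteq S_t].$$

Let $F(S)=\sum_{|e|\le6}\alpha_e\mathbf 1[e\subseteq S]$ have integer coefficients, and put $\alpha=\max_e|\alpha_e|$. Include each nonempty $e$ of size at most six with multiplicity $\alpha-\alpha_e$. The number of such subsets of $S_t$ depends only on $t$, so
$$\mathrm{SID}(\mathcal G,\mathcal H_\pi)=\text{const}+\sum_tF(S_t).$$
The constant is found by evaluating one ordering.

Given a 3-SAT formula in $n$ variables, let $K$ be its $2n$ literals. Let $F(S)$ be the sum of two counts:

- the variables with both literals in $S$;
- the clauses for which $S$ contains none of the literals but all their negations.

This is a polynomial of degree at most six in the membership indicators, with polynomially bounded coefficients. The construction thus has polynomial size.

The first count at $S_t$ is at least $\max(t-n,0)$, so $\sum_tF(S_t)\ge n(n+1)/2$. Equality forces $F(S_n)=0$, which means that $S_n$ is a satisfying assignment. Conversely, list the true literals of a satisfying assignment first. The first count then equals $\max(t-n,0)$. The second vanishes: for $t\le n$ each clause has a literal whose negation is absent from $S_t$, and for $t\ge n$ each clause has a literal in $S_t$.

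So the lower bound decides satisfiability. With $-F$ in place of $F$, the upper bound does. Both reductions have $f\le2n$, which proves the last statement. ∎

## Appendix E. Proof of Proposition 10

**(1)** All members have the same set of positive Markov densities. Associate with each member the array of its $p(p-1)$ adjustment formulas, viewed as functions on this set. The SID is the Hamming distance between two arrays, so it is symmetric and satisfies the triangle inequality. Distance zero means that one member is a subgraph of the other. As their skeletons agree, they are then equal.

**(2)** By symmetry, $\mathrm{risk}(\mathcal H)=\mathrm{SID}_{\rm upper}(\mathcal H,\mathcal C)$, and Proposition 7 applies with $f=0$. The comparison with the diameter is the triangle inequality.

**(3)** We reduce from unweighted Max-Cut, which is NP-hard (Garey et al., 1976). Let $\Gamma$ be an instance.

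*Two families of orderings.* The set $K$ contains nodes $g$ and $h$, two *flags* for each vertex and each edge of $\Gamma$, and a *twin pair* $\{a,b\}$ for each incidence of a vertex with an edge.

An ordering of type I lists $g$, one segment for each vertex of $\Gamma$, all edge flags, and $h$. The segment of a vertex lists one of its flags, its twin pairs one after another, and its other flag. The choice of the first flag determines whether all these pairs read $ab$ or all read $ba$.

An ordering of type II lists $h$, one segment for each edge of $\Gamma$, all vertex flags, and $g$. Segments are built in the same way, but the first flag determines whether the edge's two pairs read $(ab,ba)$ or $(ba,ab)$.

Apart from the flag choices, both orderings are fixed. A type I ordering defines a cut of $\Gamma$. For a cut edge, a suitable type II choice makes both of its twin pairs oppositely ordered in the two orderings. For an uncut edge, exactly one pair is. So the largest number of oppositely ordered twin pairs is $|E(\Gamma)|+\mathrm{maxcut}(\Gamma)$.

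Let $\mathcal S$ be the family of nonempty proper prefixes, as sets, of all these orderings. It has at most $4|K|$ members. An ordering of $K$ whose nonempty proper prefixes all lie in $\mathcal S$ is of type I or II: its first node determines the type, and within a segment the first flag forces the continuation.

*The class.* Let $U$ consist of the clique $K$ and, for each $S\in\mathcal S$, a node $d_S$ with neighbourhood $S$. This graph is chordal and forms the only nontrivial chain component. Add a node $w$ and sinks $y_e$ with parents $e\cup\{w\}$. With $n=|U|$, use $2n^4$ sinks for $e=K$ and $n^2$ sinks for each twin pair $e$. All new edges lie in v-structures.

Consider two members in which $i\in U$ has parent sets $A$ and $B$, and suppose that $A\triangle B$ meets $K$. Then
$$(i,y_e)\text{ is correct}\iff e\subseteq(A\cap B)\cup\{i\}. \tag{2}$$
If the inclusion holds, both formulas average $p(y_e\mid x_e)$ over the law of $X_{e\setminus\{i\}}$. Otherwise take $x\in e$ outside $(A\cap B)\cup\{i\}$. Let $k=x$ if $x\in A\triangle B$, and let $k$ be any node of $K\cap(A\triangle B)$ if not. Wrongness is symmetric by the proof of (1), so we may assume $k\in A\setminus B$. In the first member, the path from $i$ back to $k$, on to $x$ if $x\neq k$, and then to $y_e$ has no collider and avoids $B$. This proves (2).

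*The sinks $y_K$.* Each member orders $K$. If $d_S$ has a child, acyclicity makes the last node of $S$ a child. Since there are no v-structures in $U$, the set $S$ is then a prefix. Thus at most $|K|-1$ nodes $d_S$ have children in any member, and two members differ in at most $3|K|-2$ parent sets.

If they differ in that many, all nonempty proper prefixes of both orderings lie in $\mathcal S$ and none is shared. The orderings are then of types I and II. Moreover, for each prefix $S$ of a member's ordering, the only child of $d_S$ is the last node of $S$, because no node has two parents of the form $d_S$.

Conversely, every pair of orderings of types I and II gives such a pair of members. By (2), each $y_K$ then has $3|K|-2$ errors. All other targets together contribute less than $2n^4$, so a pair attaining the diameter has this form.

*The twin sinks.* Fix a twin pair $e$ and apply (2) to such a pair of members.

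- For $i=d_S$ with $S$ a prefix of either ordering, $A\cap B$ is the preceding prefix. The number of errors depends only on the positions that $e$ occupies, which are fixed.
- A node $i\in K\setminus e$ is correct exactly if it follows $e$ in both orderings. Flag choices affect this only for two flags that enclose $e$ in one ordering. Both follow $e$ in the other ordering, so exactly one of them is correct.
- One of the two nodes of $e$ is correct if the pair has the same order in both members. Neither is correct otherwise.

Targets in $U$ contribute less than $n^2$, and $w$ contributes nothing. The diameter is therefore
$$c_0+n^2\big(|E(\Gamma)|+\mathrm{maxcut}(\Gamma)\big)+\rho,\qquad 0\le\rho<n^2,$$
where the counts above give $c_0$ in polynomial time. ∎

## Appendix F. Proof of Lemma 11

A component $D'$ of $D\setminus M$ has $\partial D'\subseteq M$, so it is a block. Every ordering built as in the lemma is admissible.

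Conversely, take an admissible ordering of $D$. The induced orientation of $D$ has a unique source, since a shortest path between two sources would contain a v-structure. For $s\in\partial D$, the neighbours of $s$ in $D$ are closed under taking parents in $D$, because parent sets are cliques. So the source is adjacent to all of $\partial D$.

Among the cliques $M$ with $\partial D\subsetneq M\subseteq D\cup\partial D$ that contain all parents in $U$ of their nodes in $D$, choose one that is maximal under inclusion. One exists, namely $\partial D$ together with the source.

Suppose that some node outside $M$ is adjacent to all of $M$. Such nodes lie in $D$; let $v$ be the earliest. All nodes of $M$ are parents of $v$. Any further parent would be an earlier node adjacent to all of $M$. Thus $M\cup\{v\}$ contradicts the choice of $M$, and $M$ is a maximal clique of $U$. Moving $M\setminus\partial D$ to the front and grouping the other nodes by component changes no parent set.

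To count blocks, fix a clique tree of $U$, that is, a tree on the maximal cliques in which those containing any given node form a subtree. Let $D$ be a component of $U\setminus M$. The cliques meeting $D$ form a subtree that avoids $M$. Let $(M_1,M_2)$ be the tree edge that leaves this subtree towards $M$. Each node of $\partial D$ lies in $M$ and in a clique of the subtree, hence in $M_1\cap M_2$. Conversely, $M_1\cap M_2\subseteq M_1\setminus D\subseteq\partial D$. So $D$ is the component of $U\setminus(M_1\cap M_2)$ that contains $M_1\setminus M_2$. Every block other than $U$ is thus determined by a directed tree edge, which gives at most $2|U|$ blocks. ∎
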